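\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\def\ham{\mathcal H}
\def\spin{\boldsymbol\sigma}
\def\event{\mathcal E_K}
\def\ep{\varepsilon}
\def\ph{\varphi}
\def\dd{\mathrm d}
\def\bg{\bar\gamma}

\begin{document}
\title{Field cooling of a spherical spin glass model in a weak external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In equilibrium, an external field of strength $h\sim N^{-1/2}$ biases the 2-spin spherical Sherrington--Kirkpatrick model toward one of its two low temperature states. We ask how strong the field must be if the system is instead cooled through the critical temperature, under Langevin dynamics, at a constant rate $1/\tau$. For $\tau=N^\alpha$ with $\alpha\ne1$ and polynomially small $h$, we prove that the threshold for selecting the favored hemisphere is, up to a factor $N^{o(1)}$, equal to $N^{-1/6}$ for $0\le\alpha\le\frac12$, to $\tau^{-1/3}$ for $\frac12\le\alpha<1$, and to $N^{-1/3}$ for $\alpha>1$. For all $\tau\ge N^{1+\ep}$ and $h\le N^{-1/3}$, we find the final distribution in total variation. It is a mixture of the two states, with the weights that they have in equilibrium at an explicit, sample-dependent blocking temperature. Within this range, a field of order $N^{-1/2}$ produces a bias only when $\log\tau$ is at least of order $N^{1/3}$.
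\end{abstract}

\section{Introduction}
\subsection{Model set-up and notations}
Let $S_{N-1}$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$. The spherical Sherrington--Kirkpatrick (SSK) Hamiltonian with field strength $h\ge0$ is
\[
\ham(\spin)=-\tfrac12\spin\cdot M\spin-h\,\mathbf g\cdot\spin,\qquad \spin\in S_{N-1}.
\]
Here $M$ is a GOE matrix with off-diagonal variance $1/N$, and $\mathbf g$ is an independent standard Gaussian vector. Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $M$, with unit eigenvectors $\mathbf u_i$. We always work in this basis and write
\[
\sigma_i=\spin\cdot\mathbf u_i,\qquad n_i=\mathbf g\cdot\mathbf u_i,\qquad \mu_i=\lambda_1-\lambda_i .
\]
The sign of $\mathbf u_1$ is chosen so that $n_1>0$. After dropping an additive constant,
\[
\ham(\spin)=\tfrac12\sum_i\mu_i\sigma_i^2-h\sum_in_i\sigma_i .
\]
The Gibbs measure $p_\beta$ at temperature $T=1/\beta$ has density proportional to $e^{-\beta\ham}$. We write $p_\beta^\pm$ for $p_\beta$ conditioned on the hemisphere $\{\pm\sigma_1>0\}$, and call these the two states. The field favors $p_\beta^+$.

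Fix a final temperature $T_f=1/\beta_f\in(0,1)$. Given $\tau\ge1$, set $t_f=\tau+N$ and
\[
T_t=\min\big\{2,\max\{T_f,\,1-t/\tau\}\big\},\qquad -t_f\le t\le t_f .
\]
Thus the system is held at temperature $2$, is cooled at rate $1/\tau$, passes the critical temperature $1$ at time $0$, and is then left at $T_f$. The field is on throughout. The spin $\spin(t)$ is the diffusion on $S_{N-1}$ with generator
\[
L_t=T_t\Delta-\nabla\ham\cdot\nabla ,
\]
where $\Delta$ and $\nabla$ are the spherical Laplacian and gradient. It starts from an arbitrary point at time $-t_f$. For fixed $M$ and $\mathbf g$, we denote the law of $\spin(t_f)$ by $\nu$.

\subsection{Background}
The SSK model goes back to Kosterlitz, Thouless and Jones \cite{KTJ}. Its equilibrium behavior in a vanishing field was analyzed by Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW} and by Landon and Sosoe \cite{LS2}. At low temperature they found transitions at the mesoscopic scale $h\sim N^{-1/6}$ and the microscopic scale $h\sim N^{-1/2}$. Collins-Woodfin and Le \cite{CL} recently treated the free energy near $T=1$, where the relevant scale is $N^{-1/3}$ up to logarithms.

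Our starting point is the theorem of Collins-Woodfin \cite{CW} on the overlap $\mathfrak M=\mathbf g\cdot\spin/N$. For $T<1$ and $h=HN^{-1/2}$, it says that $\sqrt N\mathfrak M$ is asymptotically the sum of a Gaussian $\mathcal N(H,T)$ and an independent variable $\pm n_1\sqrt{1-T}$. The sign has mean
\begin{equation}\label{eq:eq}
\tanh\big(Hn_1\sqrt{\beta(\beta-1)}\big).
\end{equation}
This sign records which state is occupied, and it accounts for the sample dependence of the zero-field susceptibility.

The dynamics at $N=\infty$ was solved by Cugliandolo and Dean \cite{CD1,CD2}, without and with a field. Rigorous results on limiting dynamics are due to Ben Arous, Dembo and Guionnet \cite{BDG} and Zamfir \cite{Zam}. Finite-size effects on the time scale $N^{2/3}$ were studied at zero temperature in \cite{FPS,BPCS}, and mixing times for spiked matrices in \cite{GGY}.

\subsection{Scope and organization}
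We ask whether a system that is cooled in the field acquires the bias \eqref{eq:eq}, and if it does not, what field is needed. The question concerns a single coordinate and times that grow with $N$, so the limiting dynamical equations do not answer it. We are not aware of earlier work on it for this model.

Section \ref{sec:results} states the results and Section \ref{sec:prelim} contains preliminaries. Sections \ref{sec:fast} and \ref{sec:slow} prove the two theorems. The equilibrium estimates used for the second theorem are proved in Section \ref{sec:static}.

\section{Summary of main theorems}\label{sec:results}
The results hold for each disorder sample in an event $\event$, defined in Section \ref{sec:event}, with
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\mathbb P(\event)=1 .
\]
We fix $T_f$, $K$ and a small $\ep>0$. All limits are as $N\to\infty$. They are uniform over the sample in $\event$, the initial spin, and the stated ranges of $\tau$ and $h$. Define
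\[
h_*=\begin{cases}N^{-1/6},&1\le\tau\le N^{1/2},\\ \tau^{-1/3},&N^{1/2}\le\tau\le N,\\ N^{-1/3},&\tau\ge N.\end{cases}
\]

\begin{theorem}\label{thm:poly}
Let $1\le\tau\le N^{1/\ep}$. The following hold on $\event$.
\begin{enumerate}
\item[(a)] If $N^\ep h_*\le h\le N^{-\ep}$, then $\nu(\sigma_1>0)\to1$.
\item[(b)] If $h\le N^{-\ep}h_*$ and $\tau\notin(N^{1-\ep},N^{1+\ep})$, then $\nu(\sigma_1>0)\to\frac12$.
\end{enumerate}
\end{theorem}

So slower cooling does not improve the exponent until $\tau=N^{1/2}$, and no polynomial $\tau$ brings the threshold near the equilibrium scale $N^{-1/2}$. For slow cooling we obtain the whole distribution, with no upper bound on $\tau$.

\begin{theorem}\label{thm:slow}
Let $\tau\ge N^{1+\ep}$ and $h\le N^{-1/3}$. Define the blocking inverse temperature and the bias by
\[
\beta_B=\min\Big\{\beta_f,\;1+\frac{2\log(\tau/N)}{N(\lambda_1-\lambda_2)}\Big\},\qquad
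m=\tanh\big(hn_1\sqrt{N\beta_B(\beta_B-1)}\big).
\]
Then, on $\event$,
\[
\Big\|\nu-\tfrac{1+m}2\,p^+_{\beta_f}-\tfrac{1-m}2\,p^-_{\beta_f}\Big\|_{TV}\to0 .
\]
\end{theorem}

If also $\log\tau=o(N^{1/3})$, the formula simplifies to
\[
m=\tanh\bigg(hn_1\sqrt{\frac{2\log(\tau/N)}{\lambda_1-\lambda_2}}\bigg)+o(1).
\]
The threshold is then of exact order $N^{-1/3}(\log\tau)^{-1/2}$. In particular, Theorem \ref{thm:slow} implies Theorem \ref{thm:poly}(b) for $\tau\ge N^{1+\ep}$.

For faster cooling we determine only the hemisphere, and locate the threshold only up to $N^{o(1)}$. We do not prove part (b) in the borderline case $\tau=N^{1+o(1)}$.

\subsection{Application to the overlap with a microscopic field}
\begin{corollary}\label{cor}
Let $h=HN^{-1/2}$ with $H\ge0$ fixed, and let $\tau\ge N^{1+\ep}$. On $\event$, the law of $\sqrt N\mathfrak M$ under $\nu$ is at bounded-Lipschitz distance $o(1)$ from that of
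\[
\mathcal N(H,T_f)+n_1\sqrt{1-T_f}\;\mathsf s ,
\]
where $\mathsf s$ is an independent sign with mean $\tanh\big(Hn_1\sqrt{\beta_B(\beta_B-1)}\big)$.
\end{corollary}

The Gaussian part and the two Bernoulli values are those of equilibrium, but the Bernoulli weights need not be. For $\tau=\exp(\theta N^{1/3})$ we have
\[
\beta_B=\min\Big\{\beta_f,\;1+\frac{2\theta}{N^{2/3}(\lambda_1-\lambda_2)}\Big\}+o(1).
\]
As $\theta$ increases from $0$, the bias rises continuously from zero. It reaches \eqref{eq:eq} at the sample-dependent value $\theta=\frac12(\beta_f-1)N^{2/3}(\lambda_1-\lambda_2)$.

\subsection{Comparison with earlier results}
When $\beta_B=\beta_f$, Corollary \ref{cor} gives the limit law of \cite{CW}. The idea that a cooled magnet keeps the equilibrium bias it had at a blocking temperature is N\'eel's \cite{Neel}. The time $\tau^{2/3}$ behind our middle regime is the one predicted by the Kibble--Zurek heuristic \cite{Zurek}. That slow passage through a bifurcation amplifies a weak bias was observed by Kondepudi and Nelson \cite{KN}.

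The reduction to a Volterra equation comes from \cite{CD1,CD2}. We use a pathwise, finite-$N$ version that remains valid for polynomial times. Lemma \ref{lem:forget} is a stopped form of the Bakry--\'Emery gradient estimate \cite{BE}. Section \ref{sec:slow} follows the differential inequality approach to annealing \cite{HKS} and, as in \cite{HMRW}, allows Poincar\'e inequalities with a small additive error.

\section{Preliminaries}\label{sec:prelim}
Throughout, $N$ is large, $h\le1$ and $\ph=(\log N)^5$. Positive constants $c,C$ depend only on $T_f,K,\ep$.

\subsection{The event on which the results hold}\label{sec:event}
Let $\event$ be the event that $K^{-1}\le n_1\le K$, that for all $2\le j\le N$
\[
K^{-1}(j/N)^{2/3}\le\mu_j\le K(j/N)^{2/3},\qquad |n_j|\le Kj^{1/3},\qquad K^{-1}j\le\sum_{i=2}^jn_i^2\le Kj,
\]
and that both $\sum_{i\ge2}\mu_i^{-1}$ and $\sum_{i\ge2}n_i^2\mu_i^{-1}$ are within $KN^{2/3}$ of $N$.

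Its probability is controlled by known results. For $x_0\le x\le N^{1/10}$, the number of eigenvalues above $2-xN^{-2/3}$ has mean of order $x^{3/2}$ and variance $O(x^{3/2})$; see \cite{Gus} for the GUE and \cite[Section 6]{LS1} for the GOE. Chebyshev's inequality at dyadic $x$, rigidity \cite{EYY} for larger indices, and convergence of the top eigenvalues to the Airy point process give the bounds on $\mu_j$. The variable $N^{-2/3}(\sum_{i\ge2}\mu_i^{-1}-N)$ converges in law \cite{LS1}, so it is tight. The $n_i^2$ are independent $\chi^2_1$ variables, independent of the eigenvalues. The remaining conditions therefore follow from the strong law, Gaussian tails and Chebyshev's inequality.

From now on we work on $\event$. Summation by parts gives, for $\mu_2\le z\le1$,
\begin{equation}\label{eq:sums}
\sum_{\mu_i<z}(1+n_i^2)\le CNz^{3/2},\qquad
\sum_{\mu_i\ge z}\frac{1+n_i^2}{\mu_i^2}\le \frac{CN}{\sqrt z},\qquad
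\sum_{i\ge2}\frac{1}{\sqrt i\,\mu_i}\le CN^{2/3}.
\end{equation}

\subsection{A representation of the dynamics}
Choose a starting time $s$. With independent Brownian motions $W_i$, solve
\begin{equation}\label{eq:y}
\dd y_i=(-\mu_iy_i+hn_i\rho)\,\dd t+\sqrt{2T_t}\,\rho\,\dd W_i,\qquad \rho=|y|/\sqrt N,\qquad y(s)=\spin(s).
\end{equation}
On functions that are homogeneous of degree zero, the generator of \eqref{eq:y} acts as $L_t$. So we may take $\spin=y/\rho$. By It\^o's formula, for a Brownian motion $W$,
\begin{equation}\label{eq:log}
\dd\log\rho=Q\,\dd t+\sqrt{2T_t/N}\,\dd W,\qquad
Q=\frac1N\Big(T_t(N-2)-\sum_i\mu_i\sigma_i^2+h\sum_in_i\sigma_i\Big),
\end{equation}
and $|Q|\le C$. Define
\[
A_i(t)=\int_s^te^{-\mu_i(t-u)}\rho(u)\,\dd u,\qquad V_i(t)=\int_s^te^{-2\mu_i(t-u)}\,2T_u\rho(u)^2\,\dd u,
\]
and put $A=A_1$, $V=V_1$. Then $y_i=f_i+\xi_i$, where
\[
f_i(t)=e^{-\mu_i(t-s)}y_i(s)+hn_iA_i(t),\qquad \xi_i(t)=\int_s^te^{-\mu_i(t-u)}\sqrt{2T_u}\,\rho\,\dd W_i .
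\]
In particular, the sign of $\sigma_1$ is decided by a signal $hn_1A$ and a martingale with bracket $V$.

We use \eqref{eq:y} only on intervals of length at most $N^D$, with $D$ fixed. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability smaller than every power of $N$, uniformly in $\spin(s)$. By \eqref{eq:log}, w.o.p.\ $\rho$ changes by a bounded factor on every unit interval. Hence
\begin{equation}\label{eq:crude}
\rho(t)^2\le CV_i(t)\le CV(t),\qquad V(t)\ge c\qquad\text{for all $i$ and $t\ge s+1$.}
\end{equation}
If $Z$ is a continuous local martingale started at $0$, then w.o.p.
\begin{equation}\label{eq:mart}
|Z_t|\le\log N\,\big([Z]_t+e^{-N^{D+1}}\big)^{1/2}\quad\text{whenever } [Z]_t\le e^{N^{D+1}}.
\end{equation}
This follows from the exponential martingale inequality and a union bound over dyadic values of the bracket. Since $|\log\rho|\le CN^D$, the two cutoffs play no role below.

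\subsection{An approximate Volterra equation}
In the next lemma and afterward, $f=(f_i)_{i\ge2}$ and $\xi=(\xi_i)_{i\ge2}$.

\begin{lemma}\label{lem:volt}
W.o.p., for all $t\in[s+1,s+N^D]$, we have $\max_{i\ge1}\xi_i^2\le\ph V$ and
\begin{equation}\label{eq:volt}
\Big|N\rho^2-y_1^2-\sum_{i\ge2}V_i-|f|^2\Big|\le\frac12|f|^2+\ph\sum_{i\ge2}\frac{V_i}{\sqrt i}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$. Stopping the integral that defines $\xi_i(t)$ at earlier times gives orthogonal martingales $Z_i$ with $[Z_i]_t=V_i(t)$. By \eqref{eq:mart}, $\sup Z_i^2\le2(\log N)^2V_i(t)$. So the martingale $\sum_{i\ge2}(Z_i^2-[Z_i])$ has bracket at most $8(\log N)^2\sum_{i\ge2}V_i^2$. Since $V_i$ is nonincreasing in $i$,
\[
\Big||\xi|^2-\sum_{i\ge2}V_i\Big|\le C(\log N)^2\Big(\sum_{i\ge2}V_i^2\Big)^{1/2}\le C(\log N)^2\sum_{i\ge2}\frac{V_i}{\sqrt i}.
\]

To bound $f\cdot\xi$, we show that $f$ nearly lies in a small deterministic subspace. For $a\ge0$ and $u_0/2\le u\le u_0$,
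\[
e^{-au}=\sum_{j\ge0}e^{-au_0}\frac{(au_0)^j}{j!}\Big(1-\frac u{u_0}\Big)^j,
\]
and the terms with $j\ge j_0$ sum to at most $2^{-j_0}$. Take $j_0=O(\log N)$ and $O(\log N)$ dyadic values of $u_0$. Then all the vectors $(n_ie^{-(\mu_i-\mu_2)u})_{i\ge2}$ with $0\le u\le N^D$ lie within $N^{-D-1}$ of a deterministic subspace of dimension $O(\log^2N)$. Adjoin the vector $(e^{-\mu_i(t-s)}y_i(s))_{i\ge2}$ to it. By Cauchy--Schwarz, the distance from $f$ to this subspace is at most $N^{-D-1}A_2\le N^{-1}\sqrt{V_2}$.

By \eqref{eq:mart}, $|e\cdot\xi|\le2\log N\sqrt{V_2}$ for each $e$ in an orthonormal basis of the subspace. Therefore
\[
2|f\cdot\xi|\le C(\log N)^2|f|\sqrt{V_2}+V_2\le\tfrac14|f|^2+C(\log N)^4V_2 .
\]
This proves the lemma, with room to spare, for all $t$ in a grid of mesh $N^{-20}$. Between grid points, \eqref{eq:crude} and \eqref{eq:mart} show that each term of \eqref{eq:volt} changes by at most $V_2$ and each $\xi_i^2$ by at most $V$.
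\end{proof}

\section{Proof of Theorem \ref{thm:poly}}\label{sec:fast}
\subsection{Analysis of the radius}
The first two lemmas are deterministic consequences of Lemma \ref{lem:volt} and the control of $\rho$ on unit intervals. Let
\[
Y(t)=V(t)+h^2A(t)^2+\max_iy_i(s)^2,
\]
which is nondecreasing.

\begin{lemma}\label{lem:up}
Suppose that $T_t\le1-q$ for $t\ge s'$, where $s'\ge s+1$. Let $\mu_2\le z\le1$ satisfy
\begin{equation}\label{eq:cond}
q\ge\ph^2\big(\sqrt z+h^2/\sqrt z\big).
\end{equation}
Put $\Lambda=y_1^2+2\ph\sum_{i\ge2,\,\mu_i<z}(V_i+f_i^2)$. Then, for $t\ge s'$,
\begin{equation}\label{eq:up}
\rho(t)^2\le Ne^{-z(t-s')}V(s')+\frac2{Nq}\sup_{s'\le u\le t}e^{-z(t-u)}\Lambda(u).
\end{equation}
The last term is at most $C\ph z^{3/2}Y(t)/q$.
\end{lemma}
\begin{proof}
Call the right side $U(t)$, and note that $e^{zt}U(t)$ is nondecreasing. The inequality is strict at $s'$. Suppose that $t$ is the first time of equality. For all $u\in[s,t]$,
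\[
\rho(u)^2\le e^{z(t-u)}U(t),\qquad T_u\rho(u)^2\le(1-q)e^{z(t-u)}U(t).
\]
For $u\le s'$ this uses $\rho(u)^2\le CV(s')$. Hence, at time $t$ and for $\mu_i\ge z$,
\[
V_i\le\frac{(1-q)U}{\mu_i-z/2}\le(1-q)U\Big(\frac1{\mu_i}+\frac z{\mu_i^2}\Big),\qquad A_i\le\frac{2\sqrt U}{\mu_i}.
\]
The initial data contribute $\sum_{\mu_i\ge z}e^{-2\mu_i(t-s)}y_i(s)^2\le CU$. Now \eqref{eq:volt} and \eqref{eq:sums} give
\[
NU\le\Lambda+NU\big(1-q+C\sqrt z+C\ph N^{-1/3}+Ch^2/\sqrt z\big).
\]
Since $\Lambda\le NqU/2$ and $N^{-1/3}\le C\sqrt z$, this contradicts \eqref{eq:cond}. Finally, \eqref{eq:sums} gives $\Lambda\le C\ph Nz^{3/2}Y$.
\end{proof}

\begin{lemma}\label{lem:low}
Suppose that $T_t\ge1-q$ on $[s,s']$, where $-1\le q\le1-T_f$. Then $\rho^2\ge\zeta V$ on $[s,s']$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\zeta\ge N^{-2/3}$ and $q\le-\ph^3\sqrt\zeta$.
\item[(ii)] $\zeta=\ell^{-3/2}/(\ph q)$, where $\ell\le\ph^{-3}N^{2/3}$ and $q\sqrt\ell\ge\ph^3$, and either $s'-s\le\ell$ or $h^2\sqrt\ell\ge\ph q$.
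\end{enumerate}
Consequently $V(t)\ge ce^{c\zeta(t-s)}$ on $[s+1,s']$.
\end{lemma}
\begin{proof}
As $\zeta=o(1)$, the inequality is strict on $[s,s+1]$. Suppose that $t$ is the first time of equality, and let $\zeta'=(1-q)\zeta$. Then $\dot V\ge2\zeta'V$ on $[s,t]$, so $V(u)\le e^{-2\zeta'(t-u)}V(t)$. Integration by parts gives
\[
V_i(t)=V(t)-2\mu_i\int_s^te^{-2\mu_i(t-u)}V(u)\,\dd u=\frac{\zeta'V(t)}{\mu_i+\zeta'}+G_i,\qquad 0\le G_i\le V(t).
\]
We have
\[
\sum_{i\ge2}\frac{1-\ph/\sqrt i}{\mu_i+\zeta'}\ge N\big(1-C\sqrt\zeta-C\ph N^{-1/3}\big),\qquad
\sum_{i\ge2}\Big(1-\frac\ph{\sqrt i}\Big)G_i\ge\frac12\sum_{i\ge2}G_i-C\ph^2V .
\]
Insert these in \eqref{eq:volt} and divide by $N\rho^2=N\zeta V$. This gives
\begin{equation}\label{eq:low}
q+C\sqrt\zeta+C\ph N^{-1/3}+\frac{C\ph^2}{N\zeta}\ \ge\ \frac{\sum_{i\ge2}G_i+|f|^2}{2N\zeta V}.
\end{equation}
In case (i) the left side is negative, which is impossible.

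In case (ii), $\zeta\ell\le\ph^{-4}$ and the left side is at most $2q$. Set $V=0$ before time $s$. Suppose first that $V(t-\ell)\le V(t)/2$, which is automatic if $s'-s\le\ell$. Let $j=N\ell^{-3/2}$. For $j/2\le i\le j$ we have $\mu_i\asymp1/\ell$, so $V_i\ge cV$ and hence $G_i\ge cV$. The right side of \eqref{eq:low} is then at least $c\ph q$, a contradiction.

Otherwise $t-s>\ell$ and $\rho^2\ge\zeta V(t)/2$ on $[t-\ell,t]$. Let $\ell_1=\ell/\ph$ and $j=N\ell_1^{-3/2}$, and consider $j/(4K^2)\le i\le j$. For these indices $\mu_i\asymp1/\ell_1$ and $A_i\ge c\ell_1\sqrt{\zeta V}$, and the sum of the $n_i^2$ is at least $cj$. Their initial data have been damped by $e^{-c\ph}$ and are negligible. So the right side of \eqref{eq:low} is at least $ch^2\sqrt{\ell_1}\ge c\sqrt\ph\,q$, again a contradiction.
\end{proof}

Growth of $\rho$ implies loss of memory, because $Q$ is also a lower bound for the curvature of $L_t$.

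\begin{lemma}\label{lem:forget}
Let $\zeta\ge N^{-2/3}$ and $s'=s+\ph/\zeta\le t_f-1$. Suppose that $T_t\ge1+\ph^3\sqrt\zeta$ on $[s,s']$. Then replacing the law of $\spin(s)$ by any other law changes $\nu$ by $o(1)$ in total variation.
\end{lemma}
\begin{proof}
Let $(\partial_t+L_t)F_t=0$, where $F_{s'+1}$ is smooth and bounded by $1$. The sphere has Ricci curvature $(N-2)/N$, and the spherical Hessian of $\ham$ is the restriction of
\[
\operatorname{diag}(\mu_i)-\frac1N\Big(\sum_i\mu_i\sigma_i^2-h\sum_in_i\sigma_i\Big)I .
\]
Thus $T_t\,\mathrm{Ric}+\nabla^2\ham\ge Q$. By Bochner's formula, $e^{-2\int_s^tQ}|\nabla F_t|^2(\spin(t))$ is a submartingale. Using this on $[t,t+1]$, together with $|Q|\le C$ and $\mathbf E\int2T_u|\nabla F_u|^2\dd u\le1$, we get $|\nabla F_t|\le C$ everywhere for $t\le s'$.

Let $\theta$ be the smaller of $s'$ and the first time that $\int_s^tQ=-\log N$. By Lemma \ref{lem:low}(i), w.o.p.\ $\rho\ge cN^{-1/3}$ on $[s,s']$ and $\rho(s')\ge e^{c\ph}$. By \eqref{eq:log}, w.o.p.\ $|\log\rho-\int_s^tQ|\le1$ on this interval. So w.o.p.\ $\theta=s'$, and
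\[
|\nabla F_s|^2\le C\,\mathbf E\,e^{-2\int_s^\theta Q}\le N^{-10}.
\]
The sphere has diameter $\pi\sqrt N$, so the oscillation of $F_s$ is $o(1)$.
\end{proof}

In the rest of this section, $\omega=N^{\ep/10}$.

\subsection{Fields above the threshold}
We prove part (a). At least one of two cases occurs.
\begin{itemize}
\item If $h\ge N^{\ep-1/6}$, take $[s,s']=[\tau,\tau+N]$ and $q=1-T_f$.
\item If $h\ge N^\ep\max\{\tau^{-1/3},N^{-1/3}\}$, take $s=\omega^2h\tau$, $s'=2s$ and $q=2\omega^2h$.
\end{itemize}
Start \eqref{eq:y} at $s$. In both cases Lemma \ref{lem:low}(ii) applies with $\sqrt\ell=\ph q/h^2$. It gives $\zeta=h^6/(\ph q)^4$, and $\zeta(s'-s)\ge N^\ep$. Hence $V(t_f)\ge N^3$ w.o.p.

After time $s$ we have $T_t\le1-\omega^2h$. Apply Lemma \ref{lem:up} from time $s+1$, with $\omega^2h$ in place of $q$ and with $z=h^2/\omega^2$. It gives $\rho(t)^2\le CN+zY(t)$ up to time $t_f$. With $V$ and $A$ evaluated at $t_f$, it follows that $\sup\rho^2\le2z(V+h^2A^2)$, and
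\[
V\le2A\sup\rho\le3\omega^{-1}hA\,(V+h^2A^2)^{1/2}\le3\omega^{-1}(V+h^2A^2).
\]
So $V\le4h^2A^2/\omega$. Therefore $y_1(t_f)\ge n_1hA-\sqrt N-\sqrt{\ph V}>0$ w.o.p. \qed

\subsection{Fields below the threshold}
We prove part (b) for $\tau\le N^{1-\ep}$; the other range follows from Theorem \ref{thm:slow}. Put
\[
s_1=\omega\tau^{2/3},\qquad s_2=\ph/\mu_2,\qquad q_t=1-T_t .
\]
For $t\ge s_1$ we have $q_t\ge c\tau^{-1/3}$. Hence, for $s_1\le t\le s_2$,
\begin{equation}\label{eq:small}
\frac1{q_t\sqrt t}\le\frac{C\tau^{1/3}}{\sqrt t}\le\frac C{\sqrt\omega},\qquad
\frac{h^2\sqrt t}{q_t}\le Ch^2\Big(\sqrt t+\frac\tau{\sqrt t}\Big)\le N^{-\ep}.
\end{equation}
Start \eqref{eq:y} at $s=-s_1$. By Lemma \ref{lem:forget} with $\zeta=2\ph/s_1$, we may assume that $\spin(s)$ is uniform on the sphere. Then $\max_i|y_i(s)|\le\log N$ with probability $1-o(1)$. On $[s,s_1]$, Cauchy--Schwarz gives $h^2A^2\le Ch^2s_1V\le N^{-\ep}V$. In particular $Y(s_1)\le\ph V(s_1)$.

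\medskip\noindent\emph{Step 1: the sign at time $s_1$ is fair.} We claim that each of the two events
\begin{equation}\label{eq:fair}
\pm y_1(s_1)\ge\sqrt{V(s_1)/\ph}
\end{equation}
has probability $\frac12+o(1)$. Let $k=\lceil\ph\rceil$. Lemma \ref{lem:low}(ii), with $\ell=2s_1$ and $q=q_{s_1}$, gives $V/\rho^2\le C\ph\,\omega^{5/2}\tau^{2/3}$ on $[s,s_1]$. Also $y_i^2\le C\ph V$ for $i\le k$ on $[s+1,s_1]$. Using $\sigma_i^2\le N$ on the first unit interval, we obtain with probability $1-o(1)$
\[
\int_s^{s_1}\sum_{i\le k}(\mu_i\sigma_i-hn_i)^2\,\dd t\le\ph^C\big(N^{-1/3}+\omega^{7/2}(\tau/N)^{4/3}+h^2s_1\big)=o(1).
\]
By Girsanov's theorem, setting $\mu_i=n_i=0$ for $i\le k$ in \eqref{eq:y} changes the law of the path on $[s,s_1]$ by $o(1)$ in total variation.

For the modified process, $y_1,\dots,y_k$ are orthogonal martingales with common bracket $V$. As in the first paragraph of the proof of Lemma \ref{lem:volt}, with probability $1-o(1)$,
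\[
\sum_{i\le k}y_i(s_1)^2\ge\big(k-C\sqrt k\log^2N\big)V(s_1)\ge\tfrac k2V(s_1).
\]
Its law is invariant under orthogonal maps of the first $k$ coordinates. So the direction of $(y_1,\dots,y_k)(s_1)$ is uniform, and the claim follows.

\medskip\noindent\emph{Step 2: $y_1$ barely moves on $[s_1,s_2]$.} For $t$ in this interval, apply Lemma \ref{lem:up} with $s'=t/2$, $q=q_{t/2}\ge q_t/2$ and $z=\ph/t$. Condition \eqref{eq:cond} follows from \eqref{eq:small}. We get
\[
\rho(t)^2\le\ph^3\,t^{-3/2}\,Y(t)/q_t .
\]
Integrating $\rho^2$ and $h\rho$, and using \eqref{eq:small} again,
\[
V(s_2)-V(s_1)+h^2\big(A(s_2)-A(s_1)\big)^2\le\omega^{-1/3}Y(s_2).
\]
This forces $Y(s_2)\le3Y(s_1)\le3\ph V(s_1)$. By \eqref{eq:mart}, on either event in \eqref{eq:fair} we have $y_1(t)=(1+o(1))y_1(s_1)$ throughout $[s_1,s_2]$, outside an event of probability $o(1)$.

\medskip\noindent\emph{Step 3: the sign does not change after $s_2$.} Apply Lemma \ref{lem:up} with $s'=s_2/2$, $q=q_{s_2/2}$ and $z=\mu_2$, so that $\Lambda=y_1^2$. For $t\ge s_2$, Step 2 shows that the first term of \eqref{eq:up} is smaller than the second. Thus
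\[
\rho(t)^2\le\frac4{Nq}\sup_{s_2/2\le u\le t}e^{-z(t-u)}y_1(u)^2 .
\]
Let $t_j=s_2+2j/z$. We claim that $y_1(t)/y_1(t_j)\in(\frac12,2)$ on each $[t_j,t_{j+1}]$, up to time $t_f$. Until the first failure, the supremum above is at most $Cy_1(t_j)^2$ on $[t_j,t_{j+1}]$, because $e^2>4$. By \eqref{eq:mart}, \eqref{eq:cond} and $Nz^{3/2}\asymp1$,
\[
\Big(\frac{y_1(t)}{y_1(t_j)}-1\Big)^2\le\frac C{Nq}\Big(\frac{h^2}{z^2}+\frac{\log^2N}z\Big)\le\frac C\ph .
\]
So w.o.p.\ there is no failure. The sign of $\sigma_1(t_f)$ equals that of $y_1(s_1)$ with probability $1-o(1)$, and Step 1 completes the proof. \qed

\section{Proof of Theorem \ref{thm:slow}}\label{sec:slow}
From now on $\tau\ge N^{1+\ep}$ and $h\le N^{-1/3}$. Let $1/\beta_0=1+2\ph^3N^{-1/3}$. By Lemma \ref{lem:forget} with $\zeta=N^{-2/3}$, we may assume that the spin has law $p_{\beta_0}$ when the inverse temperature is $\beta_0$. For $\beta=1/T\in[\beta_0,\beta_f]$ define
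\[
r_0^2=N(1-T)_+,\qquad r^2=r_0^2+N^{2/3},\qquad \Gamma=\tfrac12N\mu_2(\beta-1)_+,\qquad \kappa=2+N^{1/3}(1-\beta)_+ .
\]
The quantity $\Gamma=\frac12\beta\mu_2r_0^2$ is the barrier between the states. Note that $\kappa=2$ for $\beta\ge1$, and
\begin{equation}\label{eq:int}
r^2\asymp N^{2/3}(1+\Gamma),\qquad\kappa\le C\ph^3,\qquad\int_{\beta_0}^{\beta_f}\frac N{r^2}\,\dd\beta\le C\ph^3 .
\end{equation}

Let $\pi^\pm=p_\beta(\pm\sigma_1>0)$. We write $\langle\cdot\rangle$, $\Cov$ and $\|\cdot\|$ for the mean, covariance and $L^2$ norm under $p_\beta$, and add a subscript $\pm$ for $p^\pm_\beta$. Let $v=(\sigma_2,\dots,\sigma_N)$, and let $\gamma$ be the law of independent Gaussians $v_i\sim\mathcal N(hn_i/\mu_i,\,T/\mu_i)$, $i\ge2$.

Fix $\eta\in(0,\frac12)$ and now set $\omega=N^{\eta^2\ep/10}$. The constants $C_\eta$ and $\delta>0$ may depend on $\eta$, while $c$ and $C$ do not. The next lemma is proved in Section \ref{sec:static}.

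\begin{lemma}\label{lem:static}
For $\beta\in[\beta_0,\beta_f]$ and Lipschitz $F:S_{N-1}\to[0,1]$, the following hold.
\begin{enumerate}
\item[(a)] $|\Cov_\pm(F,\ham)|\le\omega^3\frac Nr\|\nabla F\|_\pm+N^{-\delta}\frac N{r^2}$.
\item[(b)] $|\partial_\beta\pi^+|\le C\kappa^C\frac N{r^2}$.
\item[(c)] $|\langle F\rangle_+-\langle F\rangle_-|\le\omega^3N^{1/3}e^{(1+\eta)\Gamma/2}\|\nabla F\|+N^{-\delta}$.
\item[(d)] If $\beta\ge1$, then $p^\pm_\beta(|\sigma_1|\le N^{1/3})\le C_\eta e^{-(1-\eta/2)\Gamma}$.
\item[(e)] If $\Gamma\to\infty$, then $\pi^+-\pi^-=\tanh\big(hn_1\sqrt{N\beta(\beta-1)}\big)+o(1)$. Moreover, under $p_\beta^\pm$, $|\sigma_1|/r_0\to1$ in probability and the law of $v$ is within $o(1)$ of $\gamma$ in total variation.
\end{enumerate}
\end{lemma}

\subsection{A differential inequality}
Let $\beta=1/T_t$, so that $0\le\dot\beta\le C/\tau$. We use two choices of a reference measure $\hat p$ and a cutoff $\chi$:
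\[
\hat p=p_\beta,\quad\chi=1;\qquad\text{or}\qquad\hat p=p_\beta/\pi^\pm,\quad\chi=\min\{1,\,N^{-1/3}(\pm\sigma_1)_+\}.
\]
In the second case, norms and covariances in this subsection carry the subscript $\pm$. Let $\psi$ be the density of the law of $\spin(t)$ with respect to $\hat p$, and set
\[
u=(\chi-\psi)_+,\qquad \mathcal D=\|u\|^2,\qquad F=u(2\chi-u).
\]
Then $0\le F\le1$ and $|\nabla F|\le2|\nabla u|+2|\nabla\chi|$. By reversibility, $\partial_t\psi=L_t\psi-\psi\,\partial_t\log\hat p$. Differentiating $\mathcal D$ and integrating by parts gives
\begin{equation}\label{eq:D}
\begin{split}
\dot{\mathcal D}&=2T_t\int\nabla u\cdot(\nabla\chi-\nabla u)\,\dd\hat p-\dot\beta\Cov(F,\ham)\\
&\le-T_f\|\nabla u\|^2+2\|\nabla\chi\|^2+\dot\beta\,|\Cov(F,\ham)|.
\end{split}
\end{equation}
Put $\Gamma_*=\log(\tau/N)\ge\ep\log N$ and
\[
\beta_\pm=\min\Big\{\beta_f,\;1+\frac{2(1\pm\eta)\Gamma_*}{N\mu_2}\Big\}.
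\]

\subsection{Equilibrium down to the blocking temperature}
Take $\hat p=p_\beta$ and $\chi=1$, so that $\mathcal D=0$ at $\beta_0$. Conditioning on the hemisphere gives
\[
\Cov(F,\ham)=\sum_\pm\pi^\pm\Cov_\pm(F,\ham)-\partial_\beta\pi^+\,\big(\langle F\rangle_+-\langle F\rangle_-\big).
\]
We bound the two terms by Lemma \ref{lem:static}, and absorb each factor $\|\nabla u\|$ into $-T_f\|\nabla u\|^2$ by Young's inequality. By (a) and \eqref{eq:int}, the first term adds to $\mathcal D$ a total of at most
\begin{equation}\label{eq:intra}
C\int_{\beta_0}^{\beta_f}\Big(\frac{\omega^6N}\tau+N^{-\delta}\Big)\frac N{r^2}\,\dd\beta=o(1).
\end{equation}
For $\beta\le\beta_-$ we have $\Gamma\le(1-\eta)\Gamma_*$. By (b), (c) and $r^2\ge N^{2/3}$, the second term contributes on this range at most
\[
\ph^C\Big(\frac{\omega^6N}\tau e^{(1-\eta^2)\Gamma_*}+N^{-\delta}\Big)\le\ph^C\big(\omega^6N^{-\eta^2\ep}+N^{-\delta}\big)=o(1).
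\]
On $[\beta_-,\beta_+]$ we use only (b) and $0\le F\le1$. The contribution there is at most
\[
C\int_{\beta_-}^{\beta_+}\frac{\dd\beta}{\beta-1}\le C\eta .
\]
The total variation distance to $p_\beta$ is $\langle u\rangle\le\sqrt{\mathcal D}$. So when the inverse temperature reaches $\beta_+$, the law of the spin is within $C\sqrt\eta+o(1)$ of $p_{\beta_+}$. If $\beta_+=\beta_f$, this remains true until time $t_f$.

\subsection{Conservation of the weights}
Suppose that $\beta_+<\beta_f$, and start the dynamics from $p^\pm_{\beta_+}$ at the time when $\beta=\beta_+$. Use the second choice of $(\hat p,\chi)$, for which $\mathcal D$ again starts at $0$. From \eqref{eq:D}, \eqref{eq:intra} and parts (a) and (d),
\[
\mathcal D(t_f)\le o(1)+C\int\|\nabla\chi\|_\pm^2\,\dd t\le o(1)+C_\eta N^{-2/3}\int e^{-(1-\eta/2)\Gamma}\,\dd t .
\]
While the temperature decreases, $\dd t\le C\tau N^{-1/3}\dd\Gamma$ and $\Gamma\ge(1+\eta)\Gamma_*$. This period contributes at most
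\[
C_\eta(\tau/N)e^{-(1+\eta/4)\Gamma_*}=o(1).
\]
The period at temperature $T_f$ lasts at most $2\tau$, and there $\Gamma\ge\max\{(1+\eta)\Gamma_*,cN^{1/3}\}$. It contributes at most $C_\eta N^{1/3}e^{-c\eta N^{1/3}}$. Thus the final law is within
\[
\sqrt{\mathcal D(t_f)}+p^\pm_{\beta_f}(\chi<1)=o(1)
\]
of $p^\pm_{\beta_f}$.

By linearity, in all cases $\nu$ is within $C\sqrt\eta+o(1)$ of $\sum_\pm\pi^\pm(\beta_+)\,p^\pm_{\beta_f}$. Since $1\le(\beta_+-1)/(\beta_B-1)\le1+\eta$, part (e) gives
\[
\pi^+(\beta_+)-\pi^-(\beta_+)=m+O(\eta)+o(1).
\]
Letting $N\to\infty$ and then $\eta\to0$ proves Theorem \ref{thm:slow}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Write $\sqrt N\mathfrak M=N^{-1/2}n_1\sigma_1+N^{-1/2}\sum_{i\ge2}n_iv_i$. Under $\gamma$ at temperature $T_f$, the second term is Gaussian with mean $H+o(1)$ and variance $T_f+o(1)$. Now apply Theorem \ref{thm:slow} and Lemma \ref{lem:static}(e).
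\end{proof}

\section{Equilibrium lemmas}\label{sec:static}
It remains to prove Lemma \ref{lem:static}. Let $\bg$ be $\gamma$ conditioned on the ball $|v|^2\le N$, and let $\|\cdot\|_j$ be the norm of $L^j(\bg)$. Put
\[
b=hn_1,\qquad x=|\sigma_1|=\sqrt{N-|v|^2},\qquad\Theta=N^{-2/3}(x^2-r_0^2).
\]
In the coordinates $v$, surface measure on a hemisphere is proportional to $\dd v/x$. Hence
\begin{equation}\label{eq:w}
p^\pm_\beta=\frac{w_\pm}{\bg(w_\pm)}\,\bg,\qquad w_\pm=\frac rx\,e^{\pm\beta b(x-r_0)},\qquad\frac{\pi^+}{\pi^-}=e^{2\beta br_0}\,\frac{\bg(w_+)}{\bg(w_-)} .
\end{equation}

\subsection{The conditioned Gaussian measure}
The Gaussian moment generating function and \eqref{eq:sums} give
\begin{equation}\label{eq:mgf}
\gamma\big(e^{a(|v|^2-TN)}\big)\le C_\eta\qquad\text{for }|a|\le(1-\tfrac\eta4)\beta\mu_2/2 .
\end{equation}
For $|a|\le\beta\mu_2/4$ the bound is independent of $\eta$.

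\begin{lemma}\label{lem:tails}
We have $\gamma(|v|^2\le N-N^{2/3})\ge e^{-C\kappa^4}$. Moreover, for $u>0$,
\[
\bg(|\Theta|\ge u)\le Ce^{-cu},\qquad\bg(x^2\le uN^{2/3})\le C\kappa^4u .
\]
\end{lemma}
\begin{proof}
Under $\gamma$, the sum $\sum_{i>j}v_i^2$ has mean at most $N+(C\kappa-cj^{1/3})N^{2/3}$ and standard deviation $O(N^{2/3})$. If $j$ is a large multiple of $\kappa^3$, this sum is below $N-2N^{2/3}$ with probability at least $\frac12$. Since $h|n_i|\le C\sqrt{\mu_i}$, each event $v_i^2\le N^{2/3}/j$ has probability at least $c/\sqrt j$. Independence gives the first claim.

The function $\Psi(a)=\log\gamma(|v|^2\le a)$ is increasing and, by Pr\'ekopa's theorem, concave in $\sqrt a$. It is therefore concave in $a$. Thus $\Psi(N)-\Psi(N-uN^{2/3})\le C\kappa^4u$ for $u\le1$, which gives the last claim.

For $\beta\ge1$, the tail bound on $\Theta$ follows from \eqref{eq:mgf} and the first claim. For $\beta<1$, note that the quartiles of $|v|^2$ under $\gamma$ are $TN+O(N^{2/3})$. By concavity, $\Psi'(a)\ge cN^{-2/3}$ for $a\le N-CN^{2/3}$. Since $\Theta=N^{-2/3}x^2$ in this case, the tail bound follows.
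\end{proof}

Call a variable \emph{tame} if each of its norms $\|\cdot\|_j$ is at most $C\kappa^C$, with $C$ depending on $j$. Conditioning on the ball makes $|v_i|$ stochastically smaller. So the variables $\sqrt{\mu_i}\,v_i$ have uniform Gaussian tails under $\bg$. We also have
\begin{equation}\label{eq:elem}
b|x-r_0|\le C\sqrt{|\Theta|},\qquad|x^2-r^2|\le N^{2/3}(1+|\Theta|).
\end{equation}
Lemma \ref{lem:tails} gives $\|N^{1/3}/x\|_{7/4}\le C\kappa^2$. By \eqref{eq:elem} and H\"older's inequality,
\begin{equation}\label{eq:wb}
\|r/x\|_{3/2}+\|w_\pm\|_{3/2}\le C\kappa^2,\qquad\bg(1/w_\pm)\le C,\qquad c\le\bg(w_\pm)\le C\kappa^2 .
\end{equation}
If $w_\pm>\omega$, then $|\Theta|\ge c\log^2\omega$ or $r/x>\sqrt\omega$. The latter event has probability at most $C\kappa^2\omega^{-1/2}$, and it also forces $|\Theta|\ge c\Gamma-1$. Hence
\begin{equation}\label{eq:wt}
\bg(w_\pm>\omega)\le N^{-10}+C\kappa\,\omega^{-1/4}e^{-c\Gamma}.
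\end{equation}

Write $F_\pm(v)=F(\pm x,v)$ and $m_\pm=\bg(F_\pm)$.

\begin{lemma}\label{lem:poinc}
If $F:S_{N-1}\to[0,1]$ is Lipschitz and $\|Z\|_6\le1$, then
\[
\big\langle|F-m_\pm|\,|Z|\big\rangle_\pm+|\Cov_\pm(F,Z)|\le C\kappa^C\Big(\omega^2N^{1/3}\|\nabla F\|_\pm+\bg\big(\max\{w_\pm,|Z|\}>\omega\big)^{1/6}\Big).
\]
\end{lemma}
\begin{proof}
By Caffarelli's theorem \cite{Caf}, a standard Gaussian conditioned on a convex set is a $1$-Lipschitz image of a standard Gaussian. The Gaussian $L^1$ Poincar\'e inequality therefore gives
\[
\|F_\pm-m_\pm\|_1\le C\,\bg\Big[\Big(\sum_{i\ge2}\frac{(\partial_iF_\pm)^2}{\mu_i}\Big)^{1/2}\Big]
\le C\,\bg\Big[|\nabla F|\Big(\mu_2^{-1/2}+\frac1x\Big(\sum_{i\ge2}\frac{v_i^2}{\mu_i}\Big)^{1/2}\Big)\Big].
\]
The variable $N^{-4/3}\sum v_i^2/\mu_i$ is tame. So, by \eqref{eq:elem}, the factor multiplying $|\nabla F|$ is at most $N^{1/3}w_\pm$ times a tame variable. Cauchy--Schwarz and \eqref{eq:wb} give
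\[
\|F_\pm-m_\pm\|_1\le C\kappa^CN^{1/3}\|\nabla F\|_\pm .
\]
Use this where $w_\pm$ and $|Z|$ are both at most $\omega$. On the complement, use H\"older's inequality with exponents $\frac32,6,6$. This bounds the first term. For the covariance, apply the same bound to $Z$ and to $1$, and note that $|\langle Z\rangle_\pm|\le C\kappa^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:static}}
\noindent\emph{Parts (a) and (b).} The fluctuations of $\ham$ are too large for a direct use of Lemma \ref{lem:poinc}. We first remove most of them by an integration by parts.

Let $k=\lceil\kappa^4\rceil+100$, let $\Pi$ be the projection on the first $k$ coordinates, and put $R=|\Pi\spin|$. By Lemma \ref{lem:tails},
\[
\bg(R\le uN^{1/3})\le e^{C\kappa^4}\prod_{i=2}^k\gamma(|v_i|\le uN^{1/3})\le(Ck^{1/3}u)^{k-1}.
\]
Together with \eqref{eq:elem} and $R\ge x$, this gives $\|r/R\|_{24}\le C\kappa^C$.

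The vector field $X=\spin-NR^{-2}\Pi\spin$ is tangent to the sphere and to the equator $\{\sigma_1=0\}$. It satisfies $|X|\le N/R$ and $\operatorname{div}X=N-2-(k-2)NR^{-2}$. Its singular set has codimension $k$ and produces no boundary term. Integrating by parts on a hemisphere,
\begin{equation}\label{eq:ibp}
\langle X\cdot\nabla F\rangle_\pm=\big\langle F\,(2\beta\ham+J-N+2)\big\rangle_\pm,
\end{equation}
where
\[
J=\beta h\sum_in_i\sigma_i+\frac N{R^2}\Big(k-2-\beta\sum_{i\le k}(\mu_i\sigma_i^2-hn_i\sigma_i)\Big).
\]
On the hemisphere $\{\pm\sigma_1>0\}$, write $J=J_0\pm\beta bN/r+J_1+J_2$, with
\begin{gather*}
J_0=\beta h\,\bg\Big(\sum_{i\ge2}n_iv_i\Big),\qquad J_1=\beta h\sum_in_i\sigma_i-J_0,\\
J_2=\frac N{R^2}\Big(k-2-\beta\sum_{i=2}^k(\mu_iv_i^2-hn_iv_i)\pm\frac{\beta b}r(xr-R^2)\Big).
\end{gather*}
By Caffarelli's theorem and $\sum_{i\ge2}n_i^2/\mu_i\le CN$, the variable $J_1$ has Gaussian tails on the scale $h\sqrt N\le N^{1/6}$. Next, $b/r\le CN^{-2/3}$ and
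\[
|xr-R^2|\le|r^2-x^2|+\sum_{i=2}^kv_i^2 .
\]
So the expression in parentheses in $J_2$ is tame, and $\|J_2\|_6\le C\kappa^CN/r^2$.

Using \eqref{eq:ibp} for $F$ and for the constant $1$, we obtain
\[
2\beta\Cov_\pm(F,\ham)=\langle X\cdot\nabla F\rangle_\pm-\Cov_\pm(F,J_1)-\Cov_\pm(F,J_2).
\]
The first term is at most $C\kappa^C(N/r)\|\nabla F\|_\pm$ in absolute value. Apply Lemma \ref{lem:poinc} to normalized versions of $J_1$ and $J_2$. The gradient terms are as required, since $N^{1/3}(N^{1/6}+N/r^2)\le CN/r$. By \eqref{eq:wt}, the remaining terms are at most
\[
C\kappa^C\Big(N^{1/6}\big(N^{-1}+\omega^{-1/24}e^{-c\Gamma}\big)+\omega^{-1/24}\frac N{r^2}\Big)\le N^{-\delta}\frac N{r^2}.
\]
This proves (a).

For (b), \eqref{eq:ibp} with $F=1$ gives
\[
\partial_\beta\pi^+=-\pi^+\pi^-\big(\langle\ham\rangle_+-\langle\ham\rangle_-\big)=\frac{\pi^+\pi^-}{2\beta}\big(\langle J\rangle_+-\langle J\rangle_-\big).
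\]
Since $h\sqrt N\le CbN/r$, the last difference is at most $C\kappa^C(1+br)N/r^2$ in absolute value. By \eqref{eq:w} and \eqref{eq:wb}, $\pi^+\pi^-\le C\kappa^2e^{-2\beta br_0}$. As $br\le br_0+C$, part (b) follows.

\medskip\noindent\emph{Part (c).} We have $\pi^+\ge\frac12$, and \eqref{eq:w} gives $\pi^-\ge c\kappa^{-2}e^{-C\sqrt\Gamma}$. Also $\|\nabla F\|_\pm^2\le\|\nabla F\|^2/\pi^\pm$. So Lemma \ref{lem:poinc} with $Z=1$ gives the required bound for $|\langle F\rangle_\pm-m_\pm|$. It remains to bound $m_+-m_-=\bg(F_+-F_-)$.

Let $\varrho^2=\sigma_1^2+\sigma_2^2$ and $G=\{\varrho^2\le r_0^2+c_1N^{2/3}\log\omega\}$, with $c_1$ a small constant. Then $\bg(G^c)\le N^{-\delta}$. Given $\sigma_3,\dots,\sigma_N$, the pair $(\sigma_1,\sigma_2)$ lies on a circle of radius $\varrho$. On this circle, $\beta\ham$ oscillates by at most $\frac12\beta\mu_2\varrho^2+Ch\varrho$. Integrating $\nabla F$ along the circle gives, on $G$,
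\[
(F_+-F_-)^2\le C\varrho^2e^{\beta\mu_2\varrho^2/2+Ch\varrho}\,\big\langle|\nabla F|^2\,\big|\,\sigma_3,\dots,\sigma_N\big\rangle .
\]
If $c_1$ is small enough, the prefactor is at most $C_\eta\,\omega N^{2/3}e^{(1+\eta)\Gamma}$ on $G$. By Cauchy--Schwarz and \eqref{eq:wb},
\[
\bg\big(|F_+-F_-|\mathbf 1_G\big)^2\le C\kappa^2\big\langle(F_+-F_-)^2\mathbf 1_G\big\rangle\le C_\eta\kappa^2\omega N^{2/3}e^{(1+\eta)\Gamma}\|\nabla F\|^2 .
\]
This proves (c), after decreasing $\delta$.

\medskip\noindent\emph{Part (d).} Tilt $\gamma$ by $e^{a|v|^2}$ with $a=(1-\frac\eta4)\beta\mu_2/2$. The tilted measure is a product Gaussian with larger variances. Under it, $v_2^2+v_3^2$ has density at most $C\sqrt{\mu_2\mu_3}\le CN^{-2/3}$, and hence so does $|v|^2$. By \eqref{eq:mgf}, the density of $x^2$ under $\bg$ is at most
\[
C_\eta N^{-2/3}e^{-(1-\eta/4)\Gamma}\qquad\text{on }[0,N^{2/3}].
\]
On this range $w_\pm\le(r/x)e^{C\sqrt{1+\Gamma}}$. Integrating, and using \eqref{eq:int} and \eqref{eq:wb}, gives (d).

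\medskip\noindent\emph{Part (e).} We have $|x-r_0|\le N^{2/3}|\Theta|/r_0$. If $\Gamma\to\infty$, it follows that $x/r_0\to1$ and $w_\pm\to1$ in $\bg$-probability. By \eqref{eq:wb}, $w_\pm\to1$ in $L^1(\bg)$ as well. Also $\gamma(|v|^2\le N)\to1$ by \eqref{eq:mgf}. Since $\beta r_0=\sqrt{N\beta(\beta-1)}$, all the claims follow from \eqref{eq:w}. \qed

\end{document}
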